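# RAMA: Optimal Gradient Minimization with Inexact Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to find a point with small gradient for an $L$-smooth convex function when every gradient may carry an adversarial error of norm $\delta$. Known guarantees either reach gradient norm $O(\delta)$ slowly, or keep the accelerated rate and stop at a level that grows with the conditioning. We give a deterministic method that reaches $O(LR/T^2+\delta)$ after $T$ queries, where $R$ is the initial distance to a minimizer. Both terms are optimal, there is no logarithmic factor, and the method does not need to know $\delta$. As a consequence, Byzantine-robust convex learning with anonymous workers attains the optimal gradient norm at the accelerated rate.

## 1 Introduction

The gradients used in training are often inexact. They may be quantized, produced by an inner solver, or assembled from the reports of untrusted workers. In these settings the gradient norm is a natural measure of success. It can be checked from the inexact answers, and in dual formulations it equals the violation of the primal constraints.

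With exact gradients, $T$ queries give gradient norm $O(LR/T^2)$, and this is optimal [12, 16, 18]. With errors of norm $\delta$, gradient descent eventually reaches $O(\delta)$ [1]. We ask whether one method can have both properties. There are three difficulties:

- **Errors that do not cancel.** The errors may be biased and adaptive, so repeating a query does not help.
- **Weak control through function values.** Accelerated methods reach suboptimality $O(\delta R)$. By smoothness, this only certifies gradient norm $O(\sqrt{LR\delta})$.
- **Many scales.** The standard route to small gradients solves logarithmically many regularized problems in turn. The adversary can spend its whole budget $\delta$ on each of them, and the effects accumulate.

We address them with **R**ecursive **A**cceleration with **M**oving **A**verages (RAMA). It has two main features:

- **Queries shared between scales.** The gradient estimate at one scale is a moving average of estimates from finer scales. An error common to these estimates only adds a linear term to the objective. Further damage comes from the dispersion of the errors, and the dispersions at all scales sum to at most $\delta^2$.
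- **Uneven credit.** A full recursion would be too expensive. RAMA puts almost all the weight on one subcall and gives the others less computation. The total cost is then a constant multiple of one accelerated run.

We know of no earlier method with error $O(\delta)$ in the gradient norm at the optimal rate. Our results are the following:

- RAMA attains $\|\nabla f(\hat x)\|=O(LR/T^2+\delta)$. This determines the deterministic minimax rate up to universal constants.
- The same $O(\delta)$ term accompanies the optimal rates under an initial function gap and under strong convexity. The basic guarantee also holds for errors bounded only in mean square.
- With $b\le n/3$ faulty workers among $n$ and gradient heterogeneity $\zeta$, $T$ rounds give gradient norm $O(LR/T^2+\zeta\sqrt{b/n})$.

## 2 Related Work

RAMA builds on regularization for gradient minimization [17], in the recursive form of Allen-Zhu [2], Foster et al. [9], and Lan, Ouyang and Zhang [13]. It departs from those methods in two ways:

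1. They visit the scales once, from coarse to fine. RAMA also passes information from fine scales back to coarse ones.
2. They analyze each stage separately. We use potentials that charge the errors only once over all scales.

Kim and Fessler [12] gave an optimal method under an initial function gap. Running it after an accelerated method gives the rate $LR/T^2$ [18]. These analyses assume exact gradients, and those of [2, 9] assume unbiased noise.

Acceleration with inexact gradients has mainly been studied for function values. Errors must accumulate in the oracle model of Devolder, Glineur and Nesterov [8]. For errors bounded in norm, the suboptimality $O(LR^2/T^2+\delta R)$ is attainable [6, 7, 23]. Under $\mu$-strong convexity, accelerated methods reach distance $O(\delta/\mu)$ [11] and suboptimality $O(\delta^2/\mu)$ [10, 19]. The latter certifies gradient norm $O(\delta\sqrt{L/\mu})$. Errors proportional to the gradient norm form a different model, in which the accelerated rate can deteriorate [22].

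**Table 1.** Gradient norm under errors of norm $\delta$, with $K=LR/\delta\ge 2$.

| Method | Queries | Gradient norm |
|---|---|---|
| Accelerated method [6, 7, 23] | $O(\sqrt K)$ | $O(\delta\sqrt K)$ |
| The same, followed by gradient descent [1] | $O(K)$ | $O(\delta)$ |
| Stagewise regularization [13] | $O(\sqrt K)$ | $\Omega(\delta\sqrt{\log K})$ with fully solved stages (Proposition 1) |
| RAMA | $O(\sqrt K)$ | $O(\delta)$ |

Several of our tools are classical. Algorithm 1 is accelerated dual averaging [21]. Nesting inexact proximal solvers is the principle of Catalyst [14]. The gap in Definition 1, and the update by a returned slope, come from hybrid proximal extragradient methods [15, 20]. Inequality (4) is the transportation formula for approximate subgradients; see [5]. The view of robust aggregation as an inexact gradient oracle is developed by Gaucher, Dieuleveut and Hendrikx [10].

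## 3 Problem Formulation

We are given $f:\mathbb R^d\to\mathbb R$ and a starting point $x_0$. The goal is a point $\hat x$ with small $\|\nabla f(\hat x)\|$. All norms are Euclidean.

For a *center* $x$ and a *scale* $\lambda>0$, define

$$y_\lambda(x)=\arg\min_y\Big\{f(y)+\frac{\|y-x\|^2}{2\lambda}\Big\},\qquad p_\lambda(x)=\frac{x-y_\lambda(x)}{\lambda}=\nabla f(y_\lambda(x)).$$

**Table 2.** Notation.

| Symbol | Meaning |
|---|---|
| $z_t,\ g_t$ | Point and answer of query $t$ |
| $\xi_t$ | Error $g_t-\nabla f(z_t)$ |
| $R$ | Distance from $x_0$ to a minimizer, if one exists |
| $\Delta$ | Initial gap $f(x_0)-\inf f$ |
| $y,\ q$ | Estimates of $y_\lambda(x)$ and $p_\lambda(x)$ |
| $k$ | Credit of a call, a nonnegative integer |
| $C,\ \theta,\ \omega$ | The constants $2^{23},\ 2^{-22},\ 2^{-17}$, so that $C\theta=2$ and $C\omega=64$ |

### 3.1 Inexact Gradients

The algorithm sees only the answers $g_t$ and has no access to function values. The errors are *bounded* if $\|\xi_t\|\le\delta$ for all $t$. They are *bounded in mean square* if $\mathbb E\|\xi_t\|^2\le\delta^2$ for all $t$. In both cases they may be biased and may depend on the algorithm, on $f$, and on each other.

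### 3.2 Faulty Workers

In the distributed application, a server communicates with $n$ workers. An unknown set $\mathcal H$ of $n-b$ workers is honest, and $f=\frac1{n-b}\sum_{i\in\mathcal H}f_i$. In each round the server broadcasts a point $z$. Honest worker $i$ returns $\nabla f_i(z)$, and the others return arbitrary vectors. The messages carry no identities.

## 4 Methodology

A call to RAMA at center $x$ and scale $\lambda$ returns a pair $(y,q)$. At a small scale it makes a single query, which we call a *leaf*.

At a larger scale it has three phases. It first computes a rough pair with Algorithm 1. It then refines the pair by a moving average of subcalls at scale $\theta\lambda$. Finally it probes near $y$ at scale $\lambda/16$, and replaces most of $q$ by the slope found there.

**Algorithm 1:** $\mathrm{Accel}(x,\lambda)$

1. Set $I=\lceil2\sqrt{CL\lambda}\,\rceil$, $a_i=\frac{i}{2L}$, $A_i=\frac{i(i+1)}{4L}$, and $u_0=y_0=x$.
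2. For $i=1,\dots,I$:
   - Query $z_i=(A_{i-1}y_{i-1}+a_iu_{i-1})/A_i$ and receive $g_i$.
   - Set $u_i=x-(1+A_i/\lambda)^{-1}\sum_{j\le i}a_jg_j$.
   - Set $y_i=(A_{i-1}y_{i-1}+a_iu_i)/A_i$.
3. Return $y=y_I$ and $q=\sum_{i\le I}a_ig_i/A_I$.

**Algorithm 2:** $\mathrm{RAMA}(x,\lambda,k)$

1. *(Leaf.)* If $L\lambda\le1/8$, query $x$, receive $g$, and return $(x-\lambda g,\ g)$.
2. *(Start.)* Set $(y,q)\leftarrow\mathrm{Accel}(x,\lambda)$.
3. *(Refine.)* For $j=0,\dots,k-15$, repeat the following $C$ times. The loop is empty if $k<15$.
   - $(y',q')\leftarrow\mathrm{RAMA}\big(x-(1-\theta)\lambda q,\ \theta\lambda,\ j\big)$.
   - $(y,q)\leftarrow(1-\theta)(y,q)+\theta(y',q')$.
4. *(Probe.)* Set $(y',q')\leftarrow\mathrm{RAMA}\big(y+\frac{x-y}{16},\ \frac{\lambda}{16},\ k+1\big)$.
5. Return $\big(y,\ \omega q+(1-\omega)q'\big)$.

The slope returned by a call is a convex combination $\sum_tw_tg_t$ of the answers received during that call. We call $w_t$ the *weight* of query $t$. The pattern of calls and the weights depend only on $L\lambda$ and $k$.

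The full method runs $\mathrm{RAMA}(x_0,\lambda,1)$ and outputs the query point $\hat x=z_t$ of one leaf:

- **Option I:** take the leaf with the smallest $\|g_t\|$.
- **Option II:** after the run, draw a leaf with probability proportional to $w_t$.

### 4.1 Certificates and Error Accounting

For the analysis, we attach to each pair an affine lower bound on $f$. The algorithm never computes it.

**Definition 1 (State).** A state for $(x,\lambda)$ is a triple $(y,q,\ell)$, where $y,q\in\mathbb R^d$ and $\ell$ is an affine function with $\ell\le f$. Its *slope error* $e$, *residual* $\rho$, *slack* $\beta$ and *gap* $G$ are

$$e=q-\nabla\ell,\qquad \rho=q-\frac{x-y}{\lambda},\qquad \beta=f(y)-\ell(y),\qquad G=\|\rho\|^2+\frac{2\beta}{\lambda}.$$

**Definition 2 (Scores).** The two scores of a state are

$$\Phi=\|q\|^2-CG-C\|e\|^2,\qquad S=\|q\|^2-4G-C\|e\|^2 .$$

**Remark 1.** The quantity $\lambda G/2$ is a duality gap for the proximal problem of the tilted function $f+\langle e,\cdot\rangle$. Thus $e$ records the common part of the errors, and $G$ records the remaining inaccuracy. Combining states with different slope errors can increase $G$. It also lowers $\|e\|^2$ below the average of the squared slope errors, and this pays for the increase.

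**Remark 2.** Write a prime for the state of a subcall and a plus for the updated state. We prove that

$$\Phi^+\ge(1-\theta)\Phi+\theta S'\quad\text{in Line 3},\qquad S^+\ge\omega\Phi+(1-\omega)S'\quad\text{in Line 5}.$$

Neither inequality has an additive loss. This is why the depth of the recursion does not appear in the guarantee.

## 5 Convergence Analysis

This section states the guarantees. Their proofs are in the appendix.

### 5.1 Assumptions

**Assumption 1 (Convexity and Smoothness).** For all $x,y$,

$$0\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac L2\|y-x\|^2 .$$

Assumption 1 holds throughout. The next one is used only in Section 5.4.

**Assumption 2 (Bounded Heterogeneity).** For all $x$,

$$\frac1{n-b}\sum_{i\in\mathcal H}\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2 .$$

### 5.2 Convergence with Inexact Gradients

We first show that visiting each scale once is not enough. Following [13], let $\sigma_s=4^{s-M}L$ for $s=1,\dots,M$, and let $c_1=x_0$. Stage $s$ computes a minimizer $x_s$ of $f+\frac{\sigma_s}2\|\cdot-c_s\|^2$ and sets $c_{s+1}=\frac14c_s+\frac34x_s$. The output is $x_M$. A target accuracy of order $\delta$ corresponds to $M=\Theta(\log(LR/\delta))$.

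**Proposition 1.** Suppose each stage is solved until its observed gradient vanishes. There are a convex quadratic and bounded errors for which $\|\nabla f(x_M)\|\ge\delta\sqrt M/5$.

RAMA has no such dependence on the number of scales.

**Theorem 1.** For every $\lambda>0$, $\mathrm{RAMA}(x_0,\lambda,1)$ makes at most $\max\{1,2^{16}\sqrt{L\lambda}\}$ queries.

(a) With bounded errors, Option I gives
$$\|\nabla f(\hat x)\|\le3\|p_\lambda(x_0)\|+6000\,\delta .$$

(b) With errors bounded in mean square, Option II gives
$$\mathbb E\|\nabla f(\hat x)\|^2\le11\|p_\lambda(x_0)\|^2+9C\delta^2 .$$

**Corollary 1.** Assume bounded errors and use Option I.

(a) For $T\ge1$, take $\lambda=2^{-32}T^2/L$. The method makes at most $T$ queries, and
$$\|\nabla f(\hat x)\|\le O\!\left(\min\Big\{\frac{LR}{T^2},\frac{\sqrt{L\Delta}}{T}\Big\}\right)+6000\,\delta .$$

(b) Let $f$ be $\mu$-strongly convex. Run the method $s$ times with $\lambda=5/\mu$, each time from the previous output. This takes $O(s\sqrt{L/\mu})$ queries, and
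$$\|\nabla f(\hat x)\|\le2^{-s}\|\nabla f(x_0)\|+12000\,\delta .$$

**Remark 3.** In Corollary 1(a), the method needs only $L$ and $T$. It stores $O(1+\log T)$ vectors and performs $O(dT)$ arithmetic operations.

### 5.3 Optimality

**Theorem 2.** Let $0\le\delta\le LR$ and $T\ge1$, and let the dimension be sufficiently large in terms of $T$. Consider deterministic methods that make $T$ queries with bounded errors, on functions with a minimizer within distance $R$ of $x_0$. The smallest achievable worst-case gradient norm is

$$\Theta\!\left(\frac{LR}{T^2}+\delta\right).$$

**Remark 4.** The lower bound in Theorem 2 is standard, and the new part is the matching upper bound. For every target $\varepsilon\ge12000\,\delta$, the errors change the query complexity by at most a constant factor.

### 5.4 Convergence with Faulty Workers

The server answers each query of RAMA with the coordinate-wise trimmed mean [24]. In each coordinate, it discards the $b$ largest and $b$ smallest reported values and averages the rest.

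**Corollary 2.** Let $b\le n/3$ and let Assumption 2 hold. After at most $T$ rounds, the server obtains

$$\|\nabla f(\hat x)\|=O\!\left(\frac{LR}{T^2}+\zeta\sqrt{\frac bn}\right).$$

If $f$ is $\mu$-strongly convex, then $O(s\sqrt{L/\mu})$ rounds give gradient norm at most $2^{-s}\|\nabla f(x_0)\|+O(\zeta\sqrt{b/n})$.

**Remark 5.** A gradient norm of order $\zeta\sqrt{b/n}$ is unavoidable in the worst case, whatever the number of rounds [4]. Converting the accelerated function-value bounds of [10, 19] by smoothness gives a term larger by $\sqrt{L/\mu}$. The individual losses $f_i$ need not be convex here.

## 6 Conclusion

For smooth convex functions, the accelerated rate for the gradient norm is compatible with an error term $O(\delta)$. This settles the minimax rate up to universal constants. Our constants were chosen for a short proof and are too large for practical use. We have not determined the smallest coefficient of $\delta$ that is compatible with the accelerated rate.

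# Appendix

## A Proofs

We use two elementary facts. For vectors $u,v$ and $s\in[0,1]$,

$$\|(1-s)u+sv\|^2=(1-s)\|u\|^2+s\|v\|^2-s(1-s)\|u-v\|^2,\tag{1}$$

$$-\|u\|^2-2\langle u,v\rangle\le\|v\|^2.\tag{2}$$

Primed quantities are always computed with the center and scale of the subcall.

### A.1 An Upper Bound on the Score

**Lemma 1.** Every state for $(x,\lambda)$ satisfies $S\le\frac43\|p_\lambda(x)\|^2$.

*Proof.* Write $y^*=y_\lambda(x)$, $p=p_\lambda(x)$ and $v=q-p$. Since $\ell\le f$ and $f$ is convex,

$$f(y^*)\ge f(y)-\beta+\langle\nabla\ell,y^*-y\rangle,\qquad f(y)\ge f(y^*)+\langle p,y-y^*\rangle .$$

Adding these gives $\langle\nabla\ell-p,y^*-y\rangle\le\beta$. Here $\nabla\ell-p=v-e$ and $y^*-y=\lambda(v-\rho)$. Therefore

$$\frac{2\beta}\lambda\ge2\langle v-e,v-\rho\rangle=\|v\|^2-\|e\|^2-\|\rho\|^2+\|v-e-\rho\|^2 ,$$

and so $\|v\|^2\le G+\|e\|^2$. Since $C\ge4$, we get $S\le\|p+v\|^2-4\|v\|^2\le\frac43\|p\|^2$. ∎

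### A.2 Leaves and the Accelerated Start

**Lemma 2.** The pair returned by a leaf with answer $g$ and error $\xi$ extends to a state with $S\ge\frac12\|g\|^2-C\|\xi\|^2$.

*Proof.* Let $\ell$ be the tangent of $f$ at $x$. Then $e=\xi$ and $\rho=0$, and smoothness gives $\beta\le\frac L2\lambda^2\|g\|^2$. Hence $4G\le4L\lambda\|g\|^2\le\frac12\|g\|^2$. ∎

**Lemma 3.** The pair returned by $\mathrm{Accel}(x,\lambda)$ extends to a state with $\Phi\ge-CD$, where $D=\sum_i\frac{a_i}{A_I}\|\xi_i\|^2$.

*Proof.* Translate so that $x=0$, and write $A=A_I$. We have $A_i=A_{i-1}+a_i$, $La_i^2\le A_i$ and $A\ge C\lambda$.

Let $\ell_i$ be the tangent of $f$ at $z_i$, and put $\ell=\sum_ia_i\ell_i/A$. Then $e=\sum_ia_i\xi_i/A$ and $y=\sum_ia_iu_i/A$. The point $u_i$ minimizes the $1$-strongly convex function

$$\psi_i(u)=\frac{\|u\|^2}2+\sum_{j\le i}a_j\Big[\ell_j(u)+\langle\xi_j,u\rangle+\frac{\|u\|^2}{2\lambda}\Big].$$

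Consequently,

$$\psi_i(u_i)-\psi_{i-1}(u_{i-1})\ge\frac12\|u_i-u_{i-1}\|^2+a_i\Big[\ell_i(u_i)+\langle\xi_i,u_i\rangle+\frac{\|u_i\|^2}{2\lambda}\Big].$$

Since $y_i-z_i=a_i(u_i-u_{i-1})/A_i$, smoothness and $\ell_i\le f$ give

$$A_if(y_i)\le A_i\ell_i(y_i)+\frac{La_i^2}{2A_i}\|u_i-u_{i-1}\|^2\le A_{i-1}f(y_{i-1})+a_i\ell_i(u_i)+\frac12\|u_i-u_{i-1}\|^2 .$$

Combine the last two displays, sum over $i$, and divide by $A$:

$$f(y)+\sum_i\frac{a_i}A\Big[\langle\xi_i,u_i\rangle+\frac{\|u_i\|^2}{2\lambda}\Big]\le\frac{\psi_I(u_I)}A=\ell(0)-\frac\lambda2\cdot\frac{A}{\lambda+A}\|q\|^2 .\tag{3}$$

The bracket equals $\frac1{2\lambda}\|u_i+\lambda\xi_i\|^2-\frac\lambda2\|\xi_i\|^2$. By Jensen's inequality, the sum in (3) is at least

$$\frac{\|y\|^2}{2\lambda}+\langle e,y\rangle+\frac\lambda2\|e\|^2-\frac\lambda2D .$$

On the other hand, $\rho=q+y/\lambda$ and $\ell(y)=\ell(0)+\langle q-e,y\rangle$, so

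$$\frac\lambda2G=f(y)-\ell(0)+\frac{\|y\|^2}{2\lambda}+\langle e,y\rangle+\frac\lambda2\|q\|^2 .$$

Thus (3) yields

$$G+\|e\|^2\le D+\frac{\lambda}{\lambda+A}\|q\|^2\le D+\frac{\|q\|^2}{C},$$

which is the claim. ∎

### A.3 Refining and Probing

**Lemma 4 (Refining).** Let $(y,q,\ell)$ be a state for $(x,\lambda)$, and let $(y',q',\ell')$ be a state for $(x-(1-\theta)\lambda q,\ \theta\lambda)$. Then

$$(y^+,q^+,\ell^+)=(1-\theta)(y,q,\ell)+\theta(y',q',\ell')$$

is a state for $(x,\lambda)$, and $\Phi^+\ge(1-\theta)\Phi+\theta S'$.

*Proof.* Clearly $\ell^+\le f$. Put

$$v=q'-q,\qquad\eta=e'-e,\qquad h=\rho+\theta v,\qquad r=(y'-y)/\lambda .$$

The definitions of the residuals give $y=x-\lambda q+\lambda\rho$ and $y'=x-\lambda q^++\theta\lambda\rho'$. Hence

$$r=\theta\rho'-h,\qquad \rho^+=\rho+\theta v+\theta r=(1-\theta)h+\theta(\theta\rho').$$

By (1),

$$\|\rho^+\|^2=(1-\theta)\|h\|^2+\theta^3\|\rho'\|^2-\theta(1-\theta)\|r\|^2 .$$

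Next, expanding the affine functions gives

$$\ell^+(y^+)=(1-\theta)\ell(y)+\theta\ell'(y')-\theta(1-\theta)\langle\nabla\ell'-\nabla\ell,\ y'-y\rangle .$$

Since $f$ is convex and $\nabla\ell'-\nabla\ell=v-\eta$, it follows that

$$\beta^+\le(1-\theta)\beta+\theta\beta'+\theta(1-\theta)\lambda\langle v-\eta,r\rangle .\tag{4}$$

From $\rho=h-\theta v$ and $h+r=\theta\rho'$, we also have

$$\|h\|^2+2\theta\langle v,r\rangle=\|\rho\|^2+2\theta^2\langle v,\rho'\rangle-\theta^2\|v\|^2=\|\rho\|^2+\theta^2\|\rho'\|^2-\theta^2\|v-\rho'\|^2 .$$

We substitute these relations into $G^+=\|\rho^+\|^2+2\beta^+/\lambda$. Recalling that $G'=\|\rho'\|^2+2\beta'/(\theta\lambda)$, we get

$$G^+\le(1-\theta)G+\theta^2G'-\theta^2(1-\theta)\|v-\rho'\|^2+\theta(1-\theta)\big(-\|r\|^2-2\langle\eta,r\rangle\big).$$

By (2), the last term is at most $\theta(1-\theta)\|\eta\|^2$. By (1), exactly this amount is subtracted in the expansion of $\|e^+\|^2$. So

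$$G^++\|e^+\|^2\le(1-\theta)(G+\|e\|^2)+\theta^2G'+\theta\|e'\|^2-\theta^2(1-\theta)\|v-\rho'\|^2 .$$

Finally, apply (1) to $\|q^+\|^2$ and use $C\theta=2$:

$$\Phi^+\ge(1-\theta)\Phi+\theta\big(\|q'\|^2-2G'-C\|e'\|^2\big)+\theta(1-\theta)\big(2\|v-\rho'\|^2-\|v\|^2\big).$$

The lemma follows because $2\|v-\rho'\|^2-\|v\|^2\ge-2\|\rho'\|^2\ge-2G'$. ∎

**Lemma 5 (Probing).** Let $(y,q,\ell)$ be a state for $(x,\lambda)$, and let $(y',q',\ell')$ be a state for $(y+\frac{x-y}{16},\frac\lambda{16})$. Then

$$(y^+,q^+,\ell^+)=\big(y,\ \omega q+(1-\omega)q',\ \omega\ell+(1-\omega)\ell'\big)$$

is a state for $(x,\lambda)$, and $S^+\ge\omega\Phi+(1-\omega)S'$.

*Proof.* Again $\ell^+\le f$. Put

$$\lambda'=\frac\lambda{16},\quad p=\frac{x-y}\lambda,\quad v=q'-p,\quad u=\frac{y'-y}{\lambda'},\quad\eta=e'-e,\quad\gamma=f(y)-\ell'(y)\ge0 .$$

Then $\rho=q-p$, $\rho'=v+u$, and $\nabla\ell'-\nabla\ell=v-\rho-\eta$. Since $\ell(y')\le f(y')$,

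$$\gamma=\beta+(\ell-\ell')(y')+\langle\nabla\ell'-\nabla\ell,\ y'-y\rangle\le\beta+\beta'+\lambda'\langle v-\rho-\eta,u\rangle .$$

We use $\gamma/\lambda\le\gamma/\lambda'$, then $\|v\|^2+2\langle v,u\rangle=\|\rho'\|^2-\|u\|^2$, and then (2):

$$\begin{aligned}\|v\|^2+\frac{2\gamma}\lambda&\le G'+\frac{2\beta}{\lambda'}-\|u\|^2-2\langle\rho+\eta,u\rangle\\&\le G'+16\cdot\frac{2\beta}\lambda+\|\rho+\eta\|^2\\&\le G'+16G+2\|\eta\|^2 .\end{aligned}\tag{5}$$

The new state has $\rho^+=q^+-p$ and $\beta^+=\omega\beta+(1-\omega)\gamma$. The map $q\mapsto\|q\|^2-4\|q-p\|^2$ is concave. Together with (1) applied to $\|e^+\|^2$, this gives

$$\begin{aligned}S^+\ge{}&\ \omega\big(\|q\|^2-4G-C\|e\|^2\big)+C\omega(1-\omega)\|\eta\|^2\\&+(1-\omega)\Big(\|q'\|^2-4\Big(\|v\|^2+\frac{2\gamma}\lambda\Big)-C\|e'\|^2\Big).\end{aligned}$$

Inserting (5), we obtain

$$S^+\ge\omega\big(\|q\|^2-C\|e\|^2\big)-\big(4\omega+64(1-\omega)\big)G+(1-\omega)S'+(1-\omega)(C\omega-8)\|\eta\|^2 .$$

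Since $C\omega=64$, we have $4\omega+64(1-\omega)\le C\omega$, and the last term is nonnegative. ∎

### A.4 The Recursion

Each call has finitely many subcalls, and their scales are smaller by a factor of at least $16$. The inductions below are on the least integer $m\ge0$ with $L\lambda\le16^m/8$, for all centers and credits at once.

**Lemma 6.** Let $w$ be the weights of the call $\mathrm{RAMA}(x,\lambda,k)$.

(a) For every sequence of errors, the returned pair extends to a state for $(x,\lambda)$ with
$$S\ge\frac12\sum_{t\text{ leaf}}w_t\|g_t\|^2-C\sum_tw_t\|\xi_t\|^2 .$$

(b) The queries that are not leaves have total weight at most $2^{-k}$.

(c) If $L\lambda>\theta/8$, the call makes at most $2^{15+k}\sqrt{L\lambda}$ queries.

*Proof.* (a) Put $\chi_t=\frac12\|g_t\|^2\,\mathbf 1[t\text{ is a leaf}]-C\|\xi_t\|^2$. We must show that $S\ge\sum_tw_t\chi_t$. For a leaf this is Lemma 2.

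Otherwise, let $\tilde w_t$ be the coefficient of $g_t$ in the current slope $q$. After Line 2, Lemma 3 gives $\Phi\ge\sum_t\tilde w_t\chi_t$. Each update in Line 3 preserves this inequality, by Lemma 4 and the induction hypothesis. Lemma 5 and the induction hypothesis then give the claim in Line 5.

(b) For a leaf this weight is zero. Otherwise, let $\varphi_j$ be the total coefficient of non-leaf queries in $q$ after pass $j$ of Line 3, with $\varphi_{-1}=1$. Since $(1-\theta)^C\le\exp(-2)<\frac14$, the induction hypothesis gives

$$\varphi_j\le\tfrac14\varphi_{j-1}+2^{-j}.$$

Hence $\varphi_j\le2^{1-j}$. Before the probe, the non-leaf coefficient is therefore at most $2^{16-k}$. This bound holds trivially when $k<15$. After Line 5, the non-leaf weight is at most

$$\omega\,2^{16-k}+2^{-(k+1)}=2^{-k}.$$

(c) A leaf makes one query, and $2^{15}\sqrt{\theta/8}>1$. Otherwise $L\lambda>1/8$, so every subcall satisfies the hypothesis of (c). Let $B=2^{15+k}\sqrt{L\lambda}$. We count the queries by phase.

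- Line 2 makes $\lceil2\sqrt{CL\lambda}\,\rceil\le2^{13}\sqrt{L\lambda}\le B/4$ queries.
- Line 3 makes at most $C\sqrt\theta\,B\sum_{j=0}^{k-15}2^{j-k}\le2^{12}\cdot2^{-14}B=B/4$ queries.
- Line 4 makes at most $2^{15+k+1}\sqrt{L\lambda/16}=B/2$ queries.

The total is at most $B$. ∎

### A.5 The Main Results

**Proof of Theorem 1.** If $L\lambda\le1/8$ there is one query. Otherwise the query bound is Lemma 6(c) with $k=1$.

Write $p=p_\lambda(x_0)$, and let $W$ be the total weight of the leaves. Lemma 6(b) gives $W\ge\frac12$. By Lemmas 1 and 6(a), every sequence of errors satisfies

$$\sum_{t\text{ leaf}}\frac{w_t}W\|g_t\|^2\le\frac{16}3\|p\|^2+4C\sum_tw_t\|\xi_t\|^2 .\tag{6}$$

(a) The smallest $\|g_t\|^2$ over the leaves is at most the left side of (6). Therefore

$$\|\nabla f(\hat x)\|\le\frac4{\sqrt3}\|p\|+(2\sqrt C+1)\delta\le3\|p\|+6000\,\delta .$$

(b) The weights are deterministic, and $\|\nabla f(z_t)\|^2\le2\|g_t\|^2+2\|\xi_t\|^2$. Taking expectations in (6) gives

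$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{32}3\|p\|^2+(8C+2)\delta^2\le11\|p\|^2+9C\delta^2 .\qquad∎$$

**Proof of Corollary 1.** Write $y^*=y_\lambda(x_0)$ and $p=p_\lambda(x_0)$, so that $p=\nabla f(y^*)$ and $x_0-y^*=\lambda p$.

(a) For a minimizer $x^*$, convexity gives $\langle p,y^*-x^*\rangle\ge0$. Hence $\lambda\|p\|^2\le\langle p,x_0-x^*\rangle$, and $\|p\|\le R/\lambda$. Convexity also gives $\Delta\ge f(x_0)-f(y^*)\ge\lambda\|p\|^2$. Now apply Theorem 1(a).

(b) Strong convexity gives $\langle\nabla f(x_0)-p,\lambda p\rangle\ge\mu\lambda^2\|p\|^2$. Hence $\|p\|\le\|\nabla f(x_0)\|/(1+\lambda\mu)=\|\nabla f(x_0)\|/6$. By Theorem 1(a), a run that starts from gradient norm $r$ ends with gradient norm at most $r/2+6000\,\delta$. Iterating this bound proves the claim. ∎

**Proof of Theorem 2.** The upper bound is Corollary 1(a). For the lower bound it suffices to treat the two terms separately.

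For the first term we use Nemirovsky's lower bound [16]. For every deterministic method with $T$ exact gradient queries, in sufficiently large dimension, there is a convex $L$-smooth quadratic with a minimizer within distance $R$ on which the output has gradient norm $\Omega(LR/T^2)$.

For the second term, take $x_0=0$. Let $h:\mathbb R\to\mathbb R$ satisfy $h'(s)=\max\{-\delta,\min\{\delta,Ls\}\}$. Define $f_\pm(x)=h(x[1]\mp R)$, where $x[1]$ is the first coordinate. Both functions are admissible, and the constant answer $0$ is valid for both. The method therefore returns the same point for both. Its first coordinate is at distance at least $R$ from $R$ or from $-R$. For the corresponding function, the gradient norm is $\min\{\delta,LR\}=\delta$. ∎

**Proof of Corollary 2.** We use the following bound of Allouah et al. [3]. Let $b<n/2$, let $v_1,\dots,v_n\in\mathbb R^d$, and let $\mathcal H$ be any set of $n-b$ indices, with mean vector $\bar v$. The coordinate-wise trimmed mean $g$ satisfies

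$$\|g-\bar v\|^2\le\frac{6b}{n-2b}\Big(1+\frac b{n-2b}\Big)\cdot\frac1{n-b}\sum_{i\in\mathcal H}\|v_i-\bar v\|^2 .$$

For $b\le n/3$, the coefficient is at most $36b/n$. By Assumption 2, each round answers one query with error at most $\delta=6\zeta\sqrt{b/n}$. Corollary 1 completes the proof. ∎

**Proof of Proposition 1.** Take $f(x)=\frac12\sum_{j=1}^M\sigma_jx[j]^2$ and $x_0=0$. Throughout stage $s$, let the error be $\delta$ times the $s$-th standard basis vector.

Coordinate $j$ is zero before stage $j$. That stage gives

$$x_j[j]=-\frac{\delta}{2\sigma_j},\qquad c_{j+1}[j]=-\frac{3\delta}{8\sigma_j}.$$

For $s>j$ we have $x_s[j]=c_s[j]/(1+4^{j-s})$. Hence

$$|x_s[j]|\ge\tfrac45|c_s[j]|,\qquad|c_{s+1}[j]|\ge\big(1-\tfrac34\,4^{j-s}\big)|c_s[j]| .$$

The product of the factors $1-\frac34\,4^{j-s}$ over $s>j$ is at least $1-\frac34\cdot\frac13=\frac34$. So for $j<M$,

$$|\sigma_jx_M[j]|\ge\tfrac38\cdot\tfrac34\cdot\tfrac45\,\delta>\tfrac\delta5 .$$

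For $j=M$ the left side equals $\delta/2$. Summing the squares of these $M$ coordinates of $\nabla f(x_M)$ proves the claim. ∎
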